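# A SHORT PROOF OF THE VALIDITY OF WANG'S GENERAL PIVOT METHOD FOR ORIENTED MATROID PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's general pivot method for oriented matroid programming contains the criss-cross and Edmonds–Fukuda algorithms. We give a short proof that it is finite and valid on every finite oriented matroid, for all the choices of pivots and reorderings that it permits. Validity follows from one invariant of the current state, checked across a single pivot. The proof uses orthogonality and one circuit elimination. It does not return to earlier iterations or go through the usual four combinations of tableaux.

## § 1. Introduction

The criss-cross algorithm of Terlaky [8] and Wang [9] and the Edmonds–Fukuda algorithm [4] were brought into one scheme by Wang [10]. The scheme marks certain elements and passes over them when it selects a pivot. The marks form a binary counter, so finiteness is easy. The difficulty is validity: one must show that passing over the marked elements never leads to a false answer. This is Lemma 3 of [10], and the purpose of this paper is to prove it more simply.

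Let $M$ and $M^*$ be dual oriented matroids on a finite set $E$. We write signed circuits as vectors in $\{-1,0,1\}^E$ and call them simply circuits. Products and inequalities of such vectors are taken coordinatewise. Two standard axioms are used, orthogonality and strong elimination (see [3] or [1, Chapter 3]).

**(O)** If $X$ is a circuit of $M$ and $Y$ is a circuit of $M^*$, then $XY$ is zero or has entries of both signs.

**(E)** If $X,X'$ are circuits of $M$ with $X_g=X'_g\ne0$, $X_e\neq0$ and $X'_e=0$, then $M$ has a circuit $Z$ with $Z_g=0$, $Z_e=X_e$ and $Z_i\in\{0,X_i,-X'_i\}$ for all $i\in E$.

Fix distinct elements $b,b^*\in E$, and put $E'=E\setminus\{b,b^*\}$ and $n=|E'|$. A circuit $X$ of $M$ that is nonnegative on $E'$ is *feasible* if $X_b=1$, and *infinitely-augmenting* if $X_b=0$ and $X_{b^*}=1$. For circuits of $M^*$, interchange $b$ and $b^*$. Two sign vectors are *complementary* if their product vanishes on $E'$. The method gives a constructive proof of the following result of Bland [2].

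**Duality Theorem.** *Exactly one of the following holds:*

(1) *$M$ or $M^*$ has an infinitely-augmenting circuit;*

(2) *$M$ and $M^*$ have complementary feasible circuits.*

The alternatives exclude each other by (O). Indeed, an infinitely-augmenting circuit of one matroid and a feasible circuit of the other have a nonnegative, nonzero product.

The validity proof in [10] takes the first iteration at which one of three assertions fails and goes back to the iteration at which the offending element was last marked. It then branches according to the assertion and to whether the mark was made "actively" or "passively". The usual finiteness proofs for the criss-cross algorithm also compare two iterations, with two possible tableau patterns at each. The closest to our subject are that of Fukuda and Matsui [5], who also use a binary counter and relax the pivot rule, and the treatment by almost terminal tableaux in Fukuda and Terlaky [6].

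We make two changes. First, all these patterns become instances of one notion, a *witness*, and one computation shows that witnesses never disagree about whether an element belongs in the base. Second, a witness at an element does not depend on whether that element is currently in the base. The witness that calls for a pivot therefore survives it, and afterwards certifies that the element is correctly placed. This gives an invariant, which replaces the analysis of the history of the run. The theorem and the counter are Wang's; our contribution is the shorter argument for validity.

## § 2. Algorithm

For a base $B$ of $M$, put $B^*=E\setminus B$. The *side* of an element is whichever of $B,B^*$ contains it. For $e\in B^*$, let $C(e,B)$ be the circuit of $M$ supported in $B\cup\{e\}$ and positive at $e$. For $e\in B$, let $D(e,B^*)$ be the circuit of $M^*$ supported in $B^*\cup\{e\}$ and positive at $e$.

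If $b^*$ is a loop of $M$, or $b$ is a loop of $M^*$, that loop is an infinitely-augmenting circuit. We set these trivial cases aside, as in [10]. Then $\{b^*\}$ is independent and $E\setminus\{b\}$ spans $M$, so some base contains $b^*$ and avoids $b$.

The method maintains such a base $B$, a linear order $\prec$ on $E'$, and a set $L\subseteq E'$ of marked elements. Minima and maxima refer to the current order.

**Step 0.** Take any such base and any order, and put $L=\varnothing$.

**Step 1.** Put $x=C(b,B)$, $y=D(b^*,B^*)$ and
$$K=\{e\in E' : x_e<0\text{ or }y_e<0\},\qquad K'=K\setminus L.$$
If $K'=\varnothing$, stop and return $x,y$. Otherwise put $k=\min K'$.

**Step 2.** Put $F=C(k,B)$ if $k\in B^*$, and $F=D(k,B^*)$ if $k\in B$. Put
$$N=\{e\in E' : F_e<0\},\qquad N'=N\setminus\{e\in L : e\succ k\}.$$
If $N'=\varnothing$, stop and return $F$. Otherwise either choose any $l\prec k$ with $F_l\ne0$, or take $l=\min N'$.

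**Step 3.** Put $t=\max\{k,l\}$ and pivot:
$$B:=B\,\triangle\,\{k,l\},\qquad L:=\{t\}\cup\{e\in L : e\succ t\}.$$

**Step 4.** Reorder $E'$ in any way that preserves the set of predecessors of each element of $L$. Return to Step 1.

This is the method of [10], with its two mutually dual steps written as one. Our $K$ is the set $K_1\cup K_2$ there, and our $N$ is $I$ or $J$. Since $l\neq k$ and $F_l\neq0$, Step 3 produces a base, which again contains $b^*$ and avoids $b$.

**Theorem** (Wang [10]). *Whatever choices are made, the method repeats no base and stops after at most $2^n-1$ pivots. A stop in Step 1 returns complementary feasible circuits of $M$ and $M^*$. A stop in Step 2 returns an infinitely-augmenting circuit of $M$ or $M^*$.*

We begin with finiteness, which is proved as in [10].

**Lemma 1.** *Let $p(e)\in\{1,\dots,n\}$ be the position of $e$ in the current order. The sum $\sum_{e\in L}2^{p(e)-1}$ increases at every pivot and is at most $2^n-1$. No base is repeated.*

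*Proof.* By the definitions of $K'$ and $N'$, the element $t$ is unmarked before the pivot. Step 3 thus adds one power of $2$ to the sum and removes only distinct smaller powers. Step 4 leaves the sum unchanged. The upper bound is clear.

After any nonempty sequence of consecutive pivots, the greatest element $u$ exchanged in that sequence is marked and has been exchanged exactly once. This holds after one pivot, and Step 4 preserves it. At the next pivot $t\ne u$. If $t\prec u$, then $u$ keeps the property, and if $t\succ u$, then $t$ acquires it. Hence the bases at the two ends of the sequence differ. ∎

The next lemma contains all three assertions of [10, Lemma 3].

**Lemma 2.** *In Step 1, if $K\neq\varnothing$ then $\min K\in K'$. In Step 2, if $N\ne\varnothing$ then $\min N\in N'$.*

We first deduce the Theorem. In Step 2, if $k\in B^*$, then $Fy$ equals $-1$ at $k$ and vanishes outside $\{k,b^*\}$. If $k\in B$, then $xF$ equals $-1$ at $k$ and vanishes outside $\{k,b\}$. So (O) and the support of $F$ give
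$$(F_b,F_{b^*})=(0,1)\ \text{ if }k\in B^*,\qquad (F_b,F_{b^*})=(1,0)\ \text{ if }k\in B. \tag{2.1}$$
By Lemma 2, a stop in Step 1 means that $K=\varnothing$. Then $x$ and $y$ are feasible, and their supports make them complementary. A stop in Step 2 means that $N=\varnothing$, and then $F$ is infinitely-augmenting by (2.1). With Lemma 1, this gives the Theorem and hence the Duality Theorem.

It remains to prove Lemma 2. Let $X$ be zero or a circuit of $M$, and let $Y$ be zero or a circuit of $M^*$. We call $(X,Y)$ a *pair* if $X$ and $Y$ are complementary and
$$\text{(a)}\quad X_b=Y_{b^*}=1,\qquad\text{or}\qquad\text{(b)}\quad X_b=Y_{b^*}=0\ \text{ and }\ X_{b^*},Y_b\ge0 .$$
Thus $(x,y)$ is a pair. By (2.1), so is $(F,0)$ when $k\in B^*$, and $(0,F)$ when $k\in B$.

Given the base and the order, a pair $(X,Y)$ is a *witness at* $e\in E'$ if

- $X_i\geq 0$ and $Y_i\ge0$ for all $i\prec e$;
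- among the elements $i\succ e$, the vector $X$ vanishes on $B^*$ and $Y$ vanishes on $B$.

Call $e$ *outward* if some witness at $e$ has $X_e<0$, and *inward* if some witness at $e$ has $Y_e<0$. These properties depend only on the set of predecessors of $e$ and on the sides of its successors.

**Lemma 3.** *No element is both outward and inward.*

*Proof.* Let $(X,Y)$ and $(X',Y')$ be witnesses at $e$ with $X_e<0$ and $Y'_e<0$. Complementarity gives $X'_e=Y_e=0$. The products $XY'$ and $X'Y$ are nonnegative before $e$ and zero after $e$. Therefore
$$XY'\ge0,\quad X'Y\ge0,\quad XY=X'Y'=0\quad\text{on }E',\qquad X_eY'_e>0. \tag{2.2}$$
By (O), $XY'$ is negative at $b$ or at $b^*$. Since $X_b,Y'_{b^*}\geq 0$, this is impossible if either pair satisfies (b). So both satisfy (a).

Take $Z$ from (E) with $g=b$. By (2.2), we have $ZY'\ge0\ge ZY$ on $E'$, and $Z_eY'_e>0$. Both products vanish at $b$, and both equal $Z_{b^*}$ at $b^*$. Applying (O) to $ZY'$ gives $Z_{b^*}<0$. But then $ZY$ is nonpositive and nonzero, contrary to (O). ∎

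Call $e$ *settled* if it is inward and lies in $B$, or is outward and lies in $B^*$. Call it *misplaced* if it is outward and lies in $B$, or is inward and lies in $B^*$. By Lemma 3, no element is both settled and misplaced.

*Proof of Lemma 2.* We prove the lemma together with the invariant

$$\textit{every marked element is settled.}$$

Initially $L=\varnothing$. Suppose the invariant holds at the start of an iteration, so that every misplaced element is unmarked.

If $K\neq\varnothing$, then $(x,y)$ is a witness at $\min K$ and shows that this element is misplaced. Hence $\min K\in K'$, and $k=\min K$.

In Step 2, suppose $N\ne\varnothing$ and put $m=\min N$. We have $m\neq k$ because $F_k=1$. If $m\prec k$, then $m\in N'$ by definition. If $m\succ k$, then the pair $(F,0)$ or $(0,F)$ is a witness at $m$, since $k$ is the only element on its own side at which $F$ is nonzero. This witness shows that $m$ is misplaced, so again $m\in N'$. The lemma therefore holds at this iteration.

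If a pivot follows, then $t=k$ or $t=m\succ k$, so $t$ is misplaced. Let $e$ be any element of the new set $L$. Since $e\succeq t$, Steps 3 and 4 change neither the set of predecessors of $e$ nor the side of any successor. Every witness at $e$ thus remains a witness at $e$. The element $t$ changes sides and becomes settled. The other marked elements keep their sides and remain settled. ∎

The elimination of $b$ in Lemma 3, followed by two uses of orthogonality, is taken from the last case of Wang's proof [10]. In substance, that lemma is the incompatibility of almost terminal tableaux [6], stated so that one computation covers all the combinations.

## § 3. Examples

Our first example concerns implementations. Keeping the order fixed and always taking $l=\min N'$ gives the criss-cross algorithm, because Lemma 2 shows that $k=\min K$ and $l=\min N$. The extended Edmonds–Fukuda algorithm of [10, § 3] comes from other choices in Steps 0, 2 and 4. The Theorem covers both.

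Our second example explains the definition of a pair, which is modelled on the homogeneous self-dual system of Goldman and Tucker [7]. Suppose that $M$ and $M^*$ come from a real subspace and its orthogonal complement. Represent a pair by real vectors with $X_b=Y_{b^*}=\tau\in\{0,1\}$, and put $\kappa=X_{b^*}+Y_b$. Under (a), orthogonality and complementarity give $\kappa=0$. Under (b), we have $\kappa\ge0$. For two pairs,
$$0=\langle X,Y'\rangle+\langle X',Y\rangle=\sum_{i\in E'}(X_iY'_i+X'_iY_i)+\tau\kappa'+\tau'\kappa .$$
Under (2.2) the right side is positive. For linear programs, this identity can therefore replace everything after (2.2) in the proof of Lemma 3.

Our last example shows why the general proof needs the additional circuit $Z$. On the coordinates $(f,e,b,b^*)$, with $f\prec e$, take
$$X=(0,-1,1,1),\quad Y=(1,0,-1,1),\quad X'=(1,0,1,1),\quad Y'=(0,-1,-1,1).$$
These vectors satisfy all the sign conditions for two conflicting witnesses at $e$, and each of $XY$, $XY'$, $X'Y$, $X'Y'$ has entries of both signs. Thus Lemma 3 cannot be obtained by applying (O) to the four given vectors alone.
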